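# Can a Decentralized Minimax Algorithm Be Stable Without Being Exact under the Polyak–Łojasiewicz Condition?

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized algorithms with constant step sizes are usually sorted into those that converge to a solution and those that converge to a neighborhood of one. We show that the second kind of guarantee is impossible for smooth minimax problems under the two-sided Polyak–Łojasiewicz (PL) condition alone. We consider periodic linear algorithms with arbitrary memory in which every gradient is eventually averaged with positive weight. One explicit test decides the behavior of each such algorithm. If it passes, it converges linearly to an exact saddle point on every problem, for suitable constant step sizes. If it fails, its optimality gap grows exponentially on some four-variable problem, however small the step sizes and however similar the workers' Hessians. The stage-wise algorithms of Zhang et al. (2023) fail, and we show that they diverge for all step sizes. Removing their restarts gives linear convergence with a better network dependence than was claimed for them. The dichotomy needs both players: it is false for minimization.

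## 1 Introduction

Adversarial training, robust learning and AUC maximization on distributed data lead to the problem

$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y)=\frac1K\sum_{k=1}^K f^{(k)}(x,y),\qquad f^{(k)}=\frac1n\sum_{i=1}^n f_i^{(k)}, \tag{1}
$$

where worker $k$ holds $f^{(k)}$ and $K\ge2$. Zhang et al. [1] studied (1) when the components are smooth and only the average $f$ satisfies the two-sided PL condition. Their algorithms run gradient tracking in stages. After each stage, the models are averaged exactly and each tracker is reset to the local gradient.

Local gradients need not agree at a saddle point, so every reset pushes the workers apart. Experience with decentralized gradient descent suggests that this costs a small error floor, which shrinks with the step size. This raises a question about all inexact methods: *under the PL condition, can a decentralized minimax algorithm keep its error bounded without driving it to zero?*

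The difficulty is that PL problems can have unbounded solution sets, as is typical of overparameterized models [2]. Along the solution set, the objective exerts no restoring force. Consensus error can move the models along it to points where the workers disagree more, which enlarges the consensus error. We prove that any persistent consensus error can be made to close this loop.

### 1.1 Contributions

We associate *bias matrices* $G_t$ with each algorithm in the class of Section 4. They depend on neither the objective nor the step sizes.

- If every $G_t$ vanishes, the algorithm converges linearly on all smooth two-sided PL problems, with exact or variance-reduced gradients (Theorem 1).
- Otherwise it diverges exponentially on some such problem, at every step size at which it is stable on identical data (Theorem 2). Thus bounded error on all problems is equivalent to exact linear convergence on all problems.
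- The algorithms DSVRGDA-P and DSVRGDA-Z of [1] diverge on quadratics, for every network and all step sizes (Theorem 3). Without restarts, the first achieves linear convergence, with $(1-\lambda)^{-1}$ in place of the claimed $(1-\lambda)^{-2}$, where $1-\lambda$ is the spectral gap.
- For minimization, our class contains an inexact algorithm that always reaches a small neighborhood of the solutions (Theorem 4).

## 2 Related Works

### 2.1 Minimax Optimization

Yang et al. [3] and Chen et al. [4] proved linear rates for two-timescale gradient descent ascent (GDA) under the two-sided PL condition. We use the potential function of [3]. Mourrat [5] showed that the single-timescale GDA flow need not converge under this condition. The obstruction found here persists for every ratio of step sizes. Federated minimax analyses such as [6] assume bounded heterogeneity, and our results show that some assumption of this kind is needed.

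### 2.2 Decentralized Optimization

For convex local objectives, decentralized gradient descent and its multi-round variants converge to a neighborhood [7, 8]. Choi and Kim [9] give an example with a concave local objective that diverges above a positive step-size threshold. Our divergence result has no such threshold and covers every inexact algorithm in the class.

Sundararajan et al. [10] showed that a time-invariant algorithm can converge to an optimal fixed point only if its disagreement transfer functions vanish at $1$. This is the time-invariant case of our condition $G_t=0$, and a form of the internal model principle [11]. We show that the condition is already necessary for *bounded error*, and that it is sufficient for linear convergence. Alghunaim and Yuan [12] prove sufficiency for a parametric family of bias-corrected methods in PL minimization. Our convergence proof uses a small-gain argument, as in [13].

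Two earlier ideas underlie our counterexamples. Local updates implicitly act on the alignment of gradients [14], and they cause slow drift along manifolds of minimizers [15]. We know of no earlier result showing that this drift excludes every inexact method.

## 3 Preliminaries

**Definition 1.** A differentiable function $\varphi$ is $\mu$-PL if it attains its minimum and $\|\nabla\varphi\|^2\ge2\mu(\varphi-\min\varphi)$ everywhere.

Our assumptions on the problem are those of [1].

**Assumption 1.** The functions $f(\cdot,y)$ and $-f(x,\cdot)$ are $\mu$-PL for all $x,y$, and $f$ has a saddle point.

**Assumption 2.** Each $\nabla f_i^{(k)}$ is $L$-Lipschitz.

Let $\kappa=L/\mu\ge1$, $g(x)=\max_yf(x,y)$ and $g^*=\min g$. By [3, 16], $g$ is $\mu$-PL and $2\kappa L$-smooth, and $\nabla g(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$. The PL error bound [17] places a maximizer within distance $\|\nabla_yf(x,y)\|/\mu$ of $y$. Hence

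$$
\|\nabla g(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|. \tag{2}
$$

Write $z=(x,y)$. A matrix $Z$ with rows $z^{(k)}$ has mean row $\bar z$ and norm $\|Z\|^2=\frac1K\sum_k\|z^{(k)}\|^2$. The matrix $\nabla F(Z)$ has rows $\nabla f^{(k)}(z^{(k)})$. Operators on the worker index carry the spectral norm, and $J=\mathbf 1\mathbf 1^\top/K$. A gossip matrix $W$ is symmetric and doubly stochastic, with $\lambda=\|W-J\|<1$.

## 4 Decentralized Minimax Optimization Algorithms

### 4.1 Periodic Linear Algorithms

Eliminating the auxiliary variables of a linear method expresses each model in terms of past gradients. We take this as the definition, so memory is unrestricted.

**Definition 2.** An algorithm of period $R\ge1$ is a family of $K\times K$ matrices $M_{t,s}$, indexed by integers $s<t$, with $M_{t+R,s+R}=M_{t,s}$. Given step sizes $\eta_x,\eta_y>0$, it generates

$$
Z_t=\mathbf 1z_0^\top-\sum_{s=0}^{t-1}M_{t,s}\Phi_s\Gamma,\qquad \Gamma=\operatorname{diag}(\eta_xI,-\eta_yI). \tag{3}
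$$

Here $\Phi_s=\nabla F(Z_s)$ unless an estimator is specified.

**Assumption 3.** We have $M_{t,s}=m_{t,s}J+N_{t,s}$ with $JN_{t,s}=N_{t,s}J=0$. There are weights $0<\gamma_s\le1$ and constants $B,\tau\ge1$ such that

$$
|m_{t,s}-\gamma_s|+\|N_{t,s}\|\le Be^{-(t-s)/\tau}.
$$

The first condition holds under doubly stochastic mixing. The second says that every gradient is eventually shared equally, with positive weight. The bound $\gamma_s\le1$ only normalizes the step sizes. The weights are periodic, and we put $\gamma_*=\min_s\gamma_s$.

### 4.2 The Bias Matrices

**Definition 3.** The bias matrices are

$$
G_t=\sum_{s=-\infty}^{t-1}N_{t,s}.
$$

The algorithm is *tracking* if $G_0=\dots=G_{R-1}=0$, and *biased* otherwise.

Thus $G_t$ measures the lasting disagreement produced by constant local gradients that sum to zero. For example, gradient tracking is

$$
Z_{t+1}=WZ_t-U_t\Gamma,\qquad U_t=WU_{t-1}+\Phi_t-\Phi_{t-1},\qquad U_0=\Phi_0. \tag{4}
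$$

Its kernel is $M_{s+1,s}=I$ and $M_{s+j,s}=jW^{j-1}-(j-1)W^{j-2}$ for $j\ge2$. The sum over $j$ telescopes, which gives the last two rows below. The symbol $\dagger$ denotes the pseudoinverse.

| Algorithm | $G_t$ for $0\le t<R$ |
|---|---|
| Decentralized GDA, $Z_{t+1}=WZ_t-\Phi_t\Gamma$ | $(I-W)^\dagger$ |
| Multi-round gossip, $Z_{t+1}=W^q(Z_t-\Phi_t\Gamma)$ | $W^q(I-W^q)^\dagger$ |
| Local GDA, averaged every $R$ steps | $t(I-J)$ |
| Gradient tracking | $0$ |
| Gradient tracking, restarted from the exact average every $R$ steps | $tW^{t-1}(I-J)$, with $G_0=0$ |

The class also permits momentum, optimistic steps, fixed delays and periodically changing networks.

## 5 Convergence Rate

We measure error by

$$
\mathcal M(z)=[g(x)-g^*]+[g(x)-f(x,y)].
$$

This is within a constant factor of the metric in [1], and it vanishes only at saddle points. Let $\zeta_0=\|(I-J)\nabla F(\mathbf 1z_0^\top)\|$ be the heterogeneity at the initial point. Proofs not given here are in the appendices.

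### 5.1 Convergence Rate of Tracking Algorithms

Put $\mathcal D(z)=\eta_x\|\nabla g(x)\|^2+\eta_y\|\nabla_yf(z)\|^2$.

**Proposition 1.** Under Assumptions 1–2, let $\eta_x=\eta_y/(4\kappa^2)$ and $\eta_y\le1/(32L)$. For all vectors $z,e$ and all $0<\gamma\le1$,

$$
\mathcal M\big(z-\gamma\Gamma(\nabla f(z)+e)\big)\le\mathcal M(z)-\tfrac\gamma2\mathcal D(z)+5\eta_y\|e\|^2 .
$$

Moreover, $\mathcal D\ge2\mu\eta_x\mathcal M$ and $\|\Gamma\nabla f\|^2\le2\eta_y\mathcal D$.

We allow the PAGE estimator [18], initialized with the full local gradient. With probability $p$, a worker recomputes that gradient. Otherwise it adds to its previous estimate the average change in $b$ independently sampled component gradients. Taking $p=1$ gives exact gradients.

**Theorem 1.** Under Assumptions 1–3, suppose that the algorithm is tracking. Let

$$
\eta_y\le\frac{\gamma_*}{1000B\tau L},\qquad \eta_x=\frac{\eta_y}{4\kappa^2},\qquad \sigma=\frac{\gamma_*\mu\eta_x}{4}, \tag{5}
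$$

and use PAGE with $p\ge4\sigma$ and $b\ge1/p$. Then, for an absolute constant $C$,

$$
\mathbb E\big[\mathcal M(\bar z_t)+L\|(I-J)Z_t\|^2\big]\le\frac{C\kappa B\tau}{\gamma_*}\Big(\mathcal M(z_0)+\frac{\zeta_0^2}{L}\Big)e^{-2\sigma t}.
$$

Almost surely, all local models converge to one saddle point.

**Corollary 1.** Run (4) with $(I+W)/2$ in place of $W$, with PAGE and without restarts. It reaches expected error $\epsilon$ using

$$
O\Big(\frac{\kappa^3}{1-\lambda}\log\frac1\epsilon\Big)\ \text{rounds}\quad\text{and}\quad O\Big(\Big(n+\frac{\sqrt n\,\kappa^3}{1-\lambda}\Big)\log\frac1\epsilon\Big)\ \text{expected samples per worker}.
$$

The prefactor of Theorem 1 is suppressed inside the logarithms.

### 5.2 Divergence of Biased Algorithms

Give all workers the scalar objective $hq^2/2$, and add a forcing $F_s\in\mathbb R^K$ to their gradients:

$$
q_t=-\eta_x\sum_{s=0}^{t-1}M_{t,s}(hq_s+F_s). \tag{6}
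$$

The solution is $q_t=\sum_{s=0}^{t-1}P_{t,s}F_s$ for a periodic kernel $P$. We call $\eta_x$ *stable at $h$* if $\|P_{t,s}\|$ decays exponentially in $t-s$.

**Proposition 2.** Under Assumption 3, every $\eta_x\le\gamma_*/(20B\tau h)$ is stable at $h>0$.

**Theorem 2.** Consider a biased algorithm satisfying Assumption 3. Let $0<\mu<h<L$ and $\delta>0$. Let $\eta_x$ be stable at $h$, and let $\eta_y>0$ be arbitrary. There is a four-variable problem satisfying Assumptions 1–2 with the following properties.

1. Each $f^{(k)}-f$ is a quadratic form whose Hessian has norm at most $\delta$.
2. Started at a suitable saddle point, with exact gradients, the algorithm satisfies

$$
\limsup_{t\to\infty}\big(g(\bar x_t)-g^*\big)^{1/t}>1 .
$$

**Remark 1.** The problem has a coordinate $v$ that runs along the saddle set. Local gradients disagree in proportion to $v$, and the resulting consensus error exerts a force on $v$ that is also proportional to $v$. We give $v$ to the player for whom this force is repelling. If the force cancels on quadratics, a small nonquadratic term restores it.

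**Corollary 2.** Let $L>\mu$, use exact gradients, and choose step sizes as in (5). For an algorithm satisfying Assumption 3, the following are equivalent, where "every problem" includes every initial point.

1. The algorithm is tracking.
2. It converges linearly to an exact saddle point on every problem satisfying Assumptions 1–2.
3. The error $\mathcal M(\bar z_t)$ is bounded on every such problem.
4. On every such problem, $\limsup_t\mathcal M(\bar z_t)^{1/t}\le1$.

*Proof.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate. Proposition 2 and Theorem 2 give $4\Rightarrow1$. ∎

### 5.3 Divergence of Stage-wise Algorithms

**Corollary 3.** Suppose an algorithm satisfying Assumption 3 averages its models exactly every $R$ steps and erases all other memory. Suppose that, within a stage, its kernels are polynomials in $W$ of degree less than the number of distinct eigenvalues of $W$ other than $1$. Then either Theorem 2 applies, or each stage is a single synchronous GDA step.

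*Proof.* Write $M_{t,s}=p_{t,s}(W)$ for $0\le s<t<R$. Restarting gives $N_{t,s}=0$ for $s<0\le t$, so $G_t=(I-J)\sum_{s=0}^{t-1}p_{t,s}(W)$. If every $G_t$ vanishes, the degree bound forces $\sum_sp_{t,s}=0$ as a polynomial. Induction in (3) gives $Z_0=\dots=Z_{R-1}$. Only the final averaged update moves the model. ∎

The algorithms of [1] use stochastic estimators and restart from a random inner iterate, so we treat them directly. We read their tracking and ascent steps as in (4). The printed pseudocode has an index slip in the tracker update and a sign slip in Algorithm 2.

**Theorem 3.** Fix any gossip matrix, $L>\mu>0$, stage length $R\ge3$, step sizes $\eta_x,\eta_y>0$ and estimator parameters. There are a quadratic problem satisfying Assumptions 1–2, an initial point, and constants $c>0$ and $\Lambda>1$ such that the stage outputs of DSVRGDA-P and DSVRGDA-Z satisfy

$$
\mathbb E[g(\tilde x_j)-g^*]\ge c\Lambda^{2j}\qquad\text{for all }j\ge0 .
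$$

**Remark 2.** Theorems 1 and 2 of [1] therefore fail as stated. Their argument treats the tracking error at the start of a stage as zero. That error is $(I-J)\nabla F$, which does not vanish when the models agree. Corollary 1 recovers the intended conclusion without any exact averaging.

### 5.4 The Role of the Second Player

Consider the biased algorithm

$$
M_{t,s}=J-\mathbb 1\{t=s+1\}(I-J),\qquad G_t=-(I-J). \tag{7}
$$

Each worker evaluates its gradient slightly uphill of the average model, much as in sharpness-aware minimization [19]. By Theorem 2, this algorithm diverges on a minimax problem.

**Theorem 4.** Suppose there is no variable $y$, Assumptions 1–2 hold, and $\eta=\eta_x\le1/(4L)$. With $f^*=\min f$, algorithm (7) satisfies

$$
\limsup_{t\to\infty}\big(f(\bar x_t)-f^*\big)\le2\kappa\eta L\,\big(f(x_0)-f^*+\eta\zeta_0^2\big).
$$

It does not converge to a minimizer in general. Hence Corollary 2 is false for minimization.

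## 6 Conclusion

Under the two-sided PL condition, a periodic linear algorithm satisfying Assumption 3 has bounded error on all problems only if it is exact. The matrices $G_t$ decide which case occurs, and restarting the tracker moves gradient tracking from one case to the other.

The classification does not cover adaptive or decaying step sizes, alternating updates, or gradients with zero long-run weight, such as the extrapolation gradient of the extragradient method. We do not claim that the rates in Corollary 1 are optimal.

## Appendix A. Proofs for Section 5.1

Throughout this appendix, $\eta=\eta_y$.

### A.1 Proof of Proposition 1

Let $r=\nabla g-\nabla_xf$. By (2), $\eta_x\|r\|^2\le\frac\eta4\|\nabla_yf\|^2$. Since $\nabla\mathcal M=(\nabla g+r,-\nabla_yf)$,

$$
\langle\nabla\mathcal M,\Gamma\nabla f\rangle=\eta_x(\|\nabla g\|^2-\|r\|^2)+\eta\|\nabla_yf\|^2\ge\tfrac34\mathcal D .
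$$

Put $\|q\|_\Gamma^2=\eta_x\|q_x\|^2+\eta\|q_y\|^2$. Both $\|\nabla\mathcal M\|_\Gamma^2$ and $\|\nabla f\|_\Gamma^2$ are at most $2\mathcal D$. This gives $\|\Gamma\nabla f\|^2\le2\eta\mathcal D$ and

$$
|\langle\nabla\mathcal M,\Gamma e\rangle|\le\sqrt{2\eta\mathcal D}\,\|e\|\le\tfrac18\mathcal D+4\eta\|e\|^2 .
$$

For $q=\nabla f+e$, smoothness of $g$ and $f$ bounds the second-order remainder of the step by

$$
\gamma^2\big(\tfrac52\kappa L\eta_x^2\|q_x\|^2+\tfrac L2\eta^2\|q_y\|^2\big)\le\gamma\eta L\|q\|_\Gamma^2\le\gamma\big(\tfrac18\mathcal D+\tfrac1{16}\eta\|e\|^2\big).
$$

Adding the three bounds proves the descent inequality. The PL inequalities for $g$ and $-f(x,\cdot)$ give $\mathcal D\ge2\mu\eta_x\mathcal M$. ∎

### A.2 Proof of Theorem 1

Let $\bar\phi_t$ be the mean row of $\Phi_t$. Define $a_t=z_0$ for $t\le0$, and $a_{t+1}=a_t-\gamma_t\Gamma\bar\phi_t$ for $t\ge0$. Set

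$$
\Delta_t=Z_t-\mathbf 1a_t^\top,\quad F_t=\nabla F(\mathbf 1a_t^\top),\quad E_t=\Phi_t-F_t,\quad \pi_t=\|\Gamma\bar\phi_t\|,\quad d_t=\sqrt{\mathcal D(a_t)} .
$$

Fix $T$, and write $[X]^2=\sum_{t=0}^Te^{2\sigma t}\,\mathbb E\|X_t\|^2$.

**Descent.** Proposition 1 gives

$$
\mathcal M(a_{t+1})\le e^{-2\sigma}\mathcal M(a_t)-\tfrac{\gamma_*}4d_t^2+5\eta\|E_t\|^2 .
$$

Summing with weights $e^{2\sigma t}$, and using the last claim of Proposition 1, we obtain

$$
e^{2\sigma T}\mathbb E\mathcal M(a_{T+1})+\tfrac{\gamma_*}4[d]^2\le\mathcal M(z_0)+5\eta[E]^2,\qquad [\pi]\le\sqrt{2\eta}\,[d]+\eta[E]. \tag{8}
$$

**Consensus.** Equation (3) gives

$$
\Delta_t=-\sum_{s=0}^{t-1}\Big((m_{t,s}-\gamma_s)J\Phi_s+N_{t,s}E_s+N_{t,s}F_s\Big)\Gamma .
$$

The hypothesis $G_t=0$ is used only in the identity

$$
\sum_{s=0}^{t-1}N_{t,s}F_s=\sum_{s=-\infty}^{t-1}N_{t,s}(F_s-F_t)-\sum_{s<0}N_{t,s}F_0 .
$$

We have $\|F_s-F_t\|\le L\sum_{i=\max(s,0)}^{t-1}\pi_i$ and $\sum_{s\le i}\|N_{t,s}\|\le2B\tau e^{-(t-i)/\tau}$. The right side therefore has norm at most

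$$
2B\tau L\sum_{i=0}^{t-1}e^{-(t-i)/\tau}\pi_i+2B\tau e^{-t/\tau}\zeta_0 .
$$

Since $\sigma\le1/(2\tau)$, Young's inequality shows that convolution with $(e^{-j/\tau})_{j\ge1}$ has norm at most $2\tau$ for $[\cdot]$. Using $\eta L\tau\le1$,

$$
[\Delta]\le6B\tau\big([\pi]+\eta[E]+\eta\sqrt\tau\,\zeta_0\big). \tag{9}
$$

**Estimation.** Let $\varepsilon_t=\Phi_t-\nabla F(Z_t)$, so $\varepsilon_0=0$. The sampled gradient difference is conditionally unbiased, with variance at most $L^2\|Z_t-Z_{t-1}\|^2/b$. Hence

$$
\mathbb E\|\varepsilon_t\|^2\le(1-p)\,\mathbb E\|\varepsilon_{t-1}\|^2+pL^2\,\mathbb E\|Z_t-Z_{t-1}\|^2 .
$$

Now $(1-p)e^{2\sigma}\le1-p/2$, $e^\sigma<1.3$, and $\|Z_t-Z_{t-1}\|\le\|\Delta_t\|+\|\Delta_{t-1}\|+\pi_{t-1}$. Summation gives $[\varepsilon]\le4L([\Delta]+[\pi])$. Since $\|E_t\|\le\|\varepsilon_t\|+L\|\Delta_t\|$,

$$
[E]\le5L([\Delta]+[\pi]). \tag{10}
$$

**Combining the bounds.** Put $\nu=35B\tau L\eta\le0.035\gamma_*$. By (8)–(10),

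$$
\sqrt\eta\,[E]\le\nu\big(\sqrt2\,[d]+2\sqrt\eta\,[E]+\sqrt{\eta\tau}\,\zeta_0\big).
$$

Thus $\eta[E]^2\le16\nu^2[d]^2+8\nu^2\eta\tau\zeta_0^2$. As $80\nu^2\le\gamma_*/8$, substitution in (8) yields

$$
e^{2\sigma T}\mathbb E\mathcal M(a_{T+1})+\tfrac{\gamma_*}8[d]^2\le\mathcal E_0:=\mathcal M(z_0)+\zeta_0^2/L .
$$

Then (9) gives $L[\Delta]^2\le CB\tau\mathcal E_0/\gamma_*$, uniformly in $T$.

The function $\mathcal M$ is nonnegative and $5\kappa L$-smooth, so $\mathcal M(\bar z_t)\le2\mathcal M(a_t)+5\kappa L\|\Delta_t\|^2$. Together with $\|(I-J)Z_t\|\le\|\Delta_t\|$, this proves the rate.

Finally, $[\pi]$ and $[\Delta]$ are bounded uniformly in $T$. Almost surely, therefore, $\sum_t\pi_t<\infty$ and $\Delta_t\to0$. All models converge to $\lim a_t$, where $\mathcal M=0$. ∎

### A.3 Proof of Corollary 1

A nontrivial eigenvalue of $(I+W)/2$ has the form $1-a$ with $(1-\lambda)/2\le a\le1$. On its eigenspace, the kernel at lag $j$ is

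$$
(1-a)^{j-1}-(j-1)a(1-a)^{j-2}.
$$

Both terms lie in $[0,6e^{-ja/2}]$. Assumption 3 thus holds with $\gamma_s=1$, $B=6$ and $\tau=4/(1-\lambda)$. The largest step in (5) gives $1/\sigma=O(\kappa^3/(1-\lambda))$.

Take $p=\max\{4\sigma,n^{-1/2}\}$ and $b=\lceil1/p\rceil$. An iteration costs at most $pn+2b=O(\sigma n+\sqrt n)$ samples in expectation. ∎

## Appendix B. Proofs for Section 5.2

### B.1 Proof of Proposition 2

Let $\alpha=\eta_xh$, $\sigma=\alpha\gamma_*/2$ and $F'=F/h$. Decompose the solution of (6) as $q_t=a_t\mathbf 1+\Delta_t$, where $a_0=0$ and

$$
a_{t+1}=(1-\alpha\gamma_t)a_t-\alpha\gamma_t(\bar\Delta_t+\bar F'_t),\qquad \Delta_t=-\alpha\sum_{s=0}^{t-1}(M_{t,s}-\gamma_sJ)(q_s+F'_s).
$$

Use the norm $|X|=\max_{t\le T}e^{\sigma t}\|X_t\|$. Since $e^\sigma(1-2\sigma)\le1-\sigma$,

$$
|a|\le\frac4{\gamma_*}(|\Delta|+|F'|),\qquad |\Delta|\le2B\tau\alpha(|q|+|F'|).
$$

Hence $|q|\le\frac12(|q|+|F'|)+5|F'|/\gamma_*$, uniformly in $T$. Taking $F$ supported at time $s$ gives $\|P_{t,s}\|\le Ce^{-\sigma(t-s)}$. ∎

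### B.2 Proof of Theorem 2

**Step 1: a persistent displacement.** Choose $\xi\perp\mathbf 1$ with $\|\xi\|_\infty\le1$ and $G_t\xi\ne0$ for some $t$. Extend $P$ periodically and put

$$
d_t=\sum_{s=-\infty}^{t-1}P_{t,s}\xi .
$$

The solution of (6) with $F_s=\xi$ is orthogonal to $\mathbf 1$ and approaches the periodic sequence $d_t$. Passing to the limit in (6) gives

$$
d_t=-\eta_x\sum_{s=-\infty}^{t-1}N_{t,s}(hd_s+\xi).
$$

If $d$ vanished identically, so would every $G_t\xi$. Thus some entry $d_{t,k}$ is nonzero.

The entries take finitely many values. Choose a smooth, compactly supported $\beta:\mathbb R\to\mathbb R$ that equals $0$ near $0$ and equals $1$ near every nonzero $d_{t,k}$. Set

$$
A_0=\frac1K\sum_{t=0}^{R-1}\sum_k\gamma_t\xi_kd_{t,k},\qquad A_1=\frac1K\sum_{t=0}^{R-1}\sum_k\gamma_t\beta(d_{t,k})>0 .
$$

**Step 2: the problem.** The minimizing player owns the scalars $u,w$, and the maximizing player owns $y_0$. The owner of a fourth scalar $v$ is chosen below. With $V=v+w$ and $0<\theta\le1$, let

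$$
f^{(k)}=\frac h2(u^2+w^2-y_0^2)+\theta\xi_kuV+\varepsilon\,r(u,\theta V),\qquad r(u,a)=a^2\beta(u/a), \tag{11}
$$

where $r(u,0)=0$. All $n$ components of worker $k$ equal $f^{(k)}$. There are three cases.

- If $A_0<0$, take $\varepsilon=0$ and give $v$ to the minimizing player.
- If $A_0>0$, take $\varepsilon=0$ and give $v$ to the maximizing player.
- If $A_0=0$, take a small $\varepsilon<0$ and give $v$ to the minimizing player.

Let $\eta_v\in\{\eta_x,-\eta_y\}$ be the entry of $\Gamma$ for $v$. In every case,

$$
\omega:=-\eta_v(A_0+2\varepsilon A_1)>0 .
$$

The function $r$ is homogeneous of degree two, smooth away from the origin, and zero on conical neighborhoods of both axes. So $\nabla r$ is Lipschitz, $|r|\le Cu^2$ and $\|\nabla r\|\le C|u|$. The terms containing $\xi_k$ cancel in the average. For small $|\varepsilon|$, the average is minimized in $x$ at $u=w=0$, and

$$
\tfrac h2w^2\le f-\min_xf\le\big(\tfrac h2+C|\varepsilon|\big)(u^2+w^2),\qquad \|\nabla_xf\|\ge(h-C|\varepsilon|)\sqrt{u^2+w^2}.
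$$

It depends on $y$ only through $-hy_0^2/2$, so $g(x)-g^*=f-\min_xf$. Since $\mu<h<L$, Assumptions 1–2 and property 1 hold for small $|\varepsilon|$ and $\theta$. We start at the saddle point $(u,v,w,y_0)=(0,1,0,0)$.

**Step 3: the dynamics.** Regard $u_t,v_t,w_t,V_t$ as vectors in $\mathbb R^K$, with products and quotients taken entrywise. Put

$$
Q_t=\frac{u_t}{\theta V_t},\qquad \psi_k(q)=\xi_k+\varepsilon\beta'(q),\qquad \chi_k(q)=\xi_kq+\varepsilon\big(2\beta(q)-q\beta'(q)\big).
$$

The last two terms of (11) have $u$-derivative $\theta V\psi_k(Q)$ and $V$-derivative $\theta^2V\chi_k(Q)$. Equations (3) and (6) therefore give

$$
u_t=\theta\sum_{s=0}^{t-1}P_{t,s}\big(V_s\psi(Q_s)\big),\qquad V_t=a_t\mathbf 1+\theta^2\sum_{s=0}^{t-1}E_{t,s}\big(V_s\chi(Q_s)\big), \tag{12}
$$

where $E_{t,s}=P_{t,s}-\eta_v(M_{t,s}-\gamma_sJ)$, $a_0=1$, and

$$
a_{t+1}=a_t-\eta_v\theta^2\gamma_t\,\overline{V_t\chi(Q_t)}. \tag{13}
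$$

Choose $C_0$ and $0<\rho<1$ so that $P_{t,s}$ and $E_{t,s}$ have $\ell_\infty$ operator norm at most $C_0\rho^{2(t-s)}$. Define, in this order,

$$
C_1=\frac{2C_0}{1-\rho},\quad C_2=2C_1\sup|\psi_k|,\quad C_3=\sup_{|q|\le C_2}|\chi_k(q)|,\quad C_4=(C_1+2|\eta_v|)C_3 .
$$

The suprema also range over $k$ and $|\varepsilon|\le1$. Take $\theta$ so small that $C_4\theta^2\le\min\{\frac12,1-\rho\}$. We claim that, for all $t$, $a_t>0$ and

$$
\|V_t/a_t-\mathbf 1\|_\infty\le C_4\theta^2,\qquad \|Q_t\|_\infty\le C_2,\qquad |a_{t+1}/a_t-1|\le C_4\theta^2 . \tag{14}
$$

Suppose this holds before time $t$. Then $a_t>0$ and $\|V_s\|_\infty\le2a_t\rho^{-(t-s)}$ for $s<t$. Consequently

$$
\sum_{s=0}^{t-1}C_0\rho^{2(t-s)}\|V_s\|_\infty\le C_1a_t .
$$

The second equation of (12) gives the first bound in (14), so $V_t\ge a_t/2>0$. The first equation of (12) then gives the second bound, and (13) gives the third. This proves the claim.

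**Step 4: exponential growth.** By (14), for all workers $j,k$ and all $s<t$,

$$
|V_{s,j}/V_{t,k}-1|\le C\theta^2(t-s+1)\rho^{-(t-s)} .
$$

Dividing the first equation of (12) by $\theta V_t$ therefore gives

$$
Q_t=d_t+\varepsilon\sum_{s=0}^{t-1}P_{t,s}\beta'(Q_s)+O(\theta^2)+o(1). \tag{15}
$$

Here $O(\cdot)$ is uniform in $t$ and $\varepsilon$, and $o(1)$ refers to $t\to\infty$. The sum in (15) is uniformly bounded.

Fix $|\varepsilon|$ small, and then take $\theta$ small. For all large $t$, each $Q_{t,k}$ lies in a neighborhood of $d_{t,k}$ on which $\beta$ is constant. The sum in (15) then tends to zero, and

$$
\chi_k(Q_{t,k})=\xi_kd_{t,k}+2\varepsilon\beta(d_{t,k})+O(\theta^2)+o(1).
$$

Applying (13) over one period yields

$$
\log(a_{t+R}/a_t)=\theta^2\omega+O(\theta^4)+o(1).
$$

Since $\omega>0$ does not depend on $\theta$, the sequence $a_t$ grows exponentially when $\theta$ is small enough.

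**Step 5: the optimality gap.** The coupling contributes the same mean gradient to $v$ and to $w$. Eliminating it from their averaged equations (3) gives

$$
\bar v_t=1+\frac{\eta_v}{\eta_x}\bar w_t+\eta_vh\sum_{s=0}^{t-1}m_{t,s}\bar w_s .
$$

The $m_{t,s}$ are bounded, so

$$
a_t/2\le\bar v_t+\bar w_t\le1+C(t+1)\max_{s\le t}|\bar w_s| .
$$

Thus $\limsup_t|\bar w_t|^{1/t}>1$. By Step 2, $g(\bar x_t)-g^*\ge h\bar w_t^2/2$. ∎

## Appendix C. Proof of Theorem 3

Use (11) with $\varepsilon=0$. Let $\xi\perp\mathbf 1$ be an eigenvector of $W$ with $\frac1K\sum_k\xi_k^2=1$. For $\mu<h<L$ and small $\theta$, Assumptions 1–2 hold whichever player owns $v$. We keep $y_0=0$.

Both estimators of [1] satisfy $\mathbb E\Phi_r=\mathbb E\nabla F(Z_r)$ at each inner step $r$. This follows by induction, since every sampled average in their recursions is conditionally unbiased. The gradients are linear, so the expected iterates follow (4) with exact gradients.

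The output index is independent and uniform on $\{0,\dots,R-1\}$. The expected stage output is therefore a linear function $T(\theta)$ of the common starting point $(u,v,w)$. The entries of $T(\theta)$ are polynomials in $\theta$, and

$$
T(0)=\operatorname{diag}(P,1,P),\qquad P=\frac1R\sum_{j=0}^{R-1}(1-\eta_xh)^j .
$$

In each coordinate, the first-order perturbation of the inner iterates is a multiple of $\xi$. It has zero mean, so $T'(0)=0$.

Start a stage at $(0,1,0)$. Then $u_r=\theta d_r\xi+O(\theta^2)$, where $d_r\xi$ solves (6) with forcing $\xi$. We have $d_0=0$. Since $M_{s+1,s}=I$, each $d_r$ with $r\ge1$ is a polynomial in $h$ of degree $r-1$, with leading coefficient $(-\eta_x)^r$.

The mean forcing on $v$ and $w$ at step $r$ is $\theta^2d_r+O(\theta^3)$. Up to $O(\theta^3)$, the stage output thus has $v=1-\eta_v\theta^2A(h)$ and $w=-\eta_x\theta^2\tilde A(h)$, where

$$
A(h)=\frac1R\sum_{1\le r<j\le R-1}d_r,\qquad \tilde A(h)=\frac1R\sum_{1\le r<j\le R-1}(1-\eta_xh)^{j-r-1}d_r .
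$$

Their coefficients of $h^{R-3}$ are $(-\eta_x)^{R-2}/R$ and $(R-2)(-\eta_x)^{R-2}/R$. Both are nonzero because $R\ge3$. Choose $h\in(\mu,L)$ so that $A$, $\tilde A$ and $1-P$ are all nonzero. Choose the owner of $v$ so that $\eta_vA<0$.

The eigenvalue $1$ of $T(0)$ is simple. For small $\theta>0$, it continues to a real eigenvalue

$$
\Lambda=1-\eta_v\theta^2A+O(\theta^3)>1 .
$$

The eigenvector normalized by $v=1$ has $w$-coordinate

$$
w_0=-\frac{\eta_x\theta^2\tilde A}{1-P}+O(\theta^3)\ne0 .
$$

Start the algorithm at this eigenvector. After $j$ stages, $\mathbb E\tilde w_j=\Lambda^jw_0$. Jensen's inequality gives $\mathbb E[g(\tilde x_j)-g^*]\ge\frac h2w_0^2\Lambda^{2j}$. ∎

## Appendix D. Proof of Theorem 4

Write $Z_t=\mathbf 1a_t^\top+\Delta_t$ with $a_t=\bar x_t$. Algorithm (7) is

$$
a_{t+1}=a_t-\eta\bar\phi_t,\qquad \Delta_{t+1}=\eta(I-J)\Phi_t,\qquad \Delta_0=0 .
$$

Define

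$$
\tilde f(a)=\max_{J\Delta=0}\Big\{\frac1K\sum_kf^{(k)}(a+\Delta^{(k)})-\frac{\|\Delta\|^2}{2\eta}\Big\}.
$$

The maximand is $3/(4\eta)$-strongly concave. Its maximizer $\Delta^*(a)$ is the fixed point of the $\frac14$-contraction $\Delta\mapsto\eta(I-J)\nabla F(\mathbf 1a^\top+\Delta)$, so $\Delta^*$ is $\frac13$-Lipschitz. The gradient $\nabla\tilde f(a)$ is the mean row of $\nabla F(\mathbf 1a^\top+\Delta^*(a))$, and is $\frac43L$-Lipschitz.

Let $r_t=\|\Delta_t-\Delta^*(a_t)\|$. Then $\|\bar\phi_t-\nabla\tilde f(a_t)\|\le Lr_t$, and

$$
r_{t+1}\le\tfrac14r_t+\tfrac\eta3\|\bar\phi_t\|,\qquad \tilde f(a_{t+1})\le\tilde f(a_t)-\tfrac\eta2\|\nabla\tilde f(a_t)\|^2-\tfrac\eta3\|\bar\phi_t\|^2+\tfrac L8r_t^2 .
$$

Hence $\Psi_t=\tilde f(a_t)-f^*+Lr_t^2$ decreases by at least $\frac\eta2\|\nabla\tilde f(a_t)\|^2$ at step $t$.

Strong concavity gives $\tilde f(a)\ge f(a)+\frac3{8\eta}\|\Delta^*(a)\|^2$. It follows that $\Psi_t\ge0$, that $\nabla\tilde f(a_t)\to0$, and that $\|\Delta^*(a_t)\|^2\le\frac83\eta\Psi_0$. Since $\|\nabla f-\nabla\tilde f\|\le L\|\Delta^*\|$, the PL inequality yields

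$$
\limsup_t\big(f(a_t)-f^*\big)\le\tfrac43\kappa\eta L\,\Psi_0 .
$$

Strong concavity also gives $\tilde f(x_0)-f(x_0)\le\frac23\eta\zeta_0^2$ and $r_0\le\frac43\eta\zeta_0$. Thus $\Psi_0\le f(x_0)-f^*+\frac{10}9\eta\zeta_0^2$, which proves the bound.

For inexactness, take two workers with objectives $\frac h2x^2\pm(x+\frac c2x^2)$, where $h\ge\mu$, $c>0$ and $h+c\le L$. The unique minimizer is $0$, but $\tilde f'(0)=c\eta/(1-\eta h)\ne0$. Since $\tilde f'(a_t)\to0$, the iterates cannot converge to $0$. ∎
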